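# Limit Laws for the Error and the Stopping Time of a Split Variational Inclusion Algorithm with Oscillating Quasi-nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the Halpern-type algorithm of Boonyasri, Suantai and Charoensawan in $\mathbb R^d$, $d\ge2$, with linear monotone operators, anchor weights $a_n\sim a/n$, and mappings that act on each coordinate as multiples of $x\sin(1/x)$. We impose explicit convergence and nondegeneracy conditions, which their numerical example satisfies. For a set of starting points of positive measure, the deterministic rescaled error $nx_n$ has the statistics of a random affine recursion. For a starting point drawn from any density on this set, the first index $\tau_\varepsilon$ with $\|x_{n+1}-x_n\|<\varepsilon$ has order $\varepsilon^{-d/(d+1)}$ and a Weibull limit law. With independent uniform errors of size $n^{-\nu}$, $1<\nu<3$, both laws hold from every starting point. An example shows that the exponent $3$ is sharp, and that without errors the laws can fail on an open set.

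**Keywords :** split variational inclusion problem; quasi-nonexpansive mappings; Halpern iteration; stopping criterion; random difference equation; Weibull law.

**Mathematics Subject Classification :** 47H09; 47J26; 37C60; 60F05

# 1 Introduction

Given real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$ and maximal monotone operators $B_1,B_2$, the *split variational inclusion problem* of Moudafi [1] asks for a point $x$ with $0\in B_1x$ and $0\in B_2Ax$. Writing $J^B_\beta=(I+\beta B)^{-1}$, the basic step for this problem is
$$S_n=J^{B_1}_{\beta_n}\big[I-\rho_nA^*(I-J^{B_2}_{\beta_n})A\big].$$
In 2013, Chuang [2] obtained strong convergence by combining this step with the anchor of Halpern [3]. In 2018, Boonyasri, Suantai and Charoensawan [4] added quasi-nonexpansive mappings $T_1,\dots,T_N$ and proved, under suitable conditions, that
$$x_{n+1}=a_nu+\sum_{i=1}^Nb_{n,i}T_ix_n+c_nS_nx_n\tag{1.1}$$
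converges to the common solution nearest to $u$. They tested (1.1) on a coordinatewise form of Dotson's example [5]:
$$T_i=t_iT,\quad 0<t_i<1,\qquad Tx=\big(x^j\sin(1/x^j)\big)_{j=1}^d,\tag{1.2}$$
with $Tx=0$ if some coordinate $x^j$ vanishes. The solution is then $0$. Their computation stops at
$$\tau_\varepsilon=\min\{n:\|x_{n+1}-x_n\|<\varepsilon\},$$
and the step lengths they report rise and fall irregularly. This suggests a question. *What is the leading term of the error for these mappings, and when does the stopping test fire?*

The known quantitative results give worst-case bounds. For nonexpansive mappings, Sabach and Shtern [6] and Lieder [7] bound the residual of Halpern's iteration by $O(1/n)$. In 2026, Barros, Guigues, Behling and Santos [8] treated quasi-nonexpansive operators with a decrease property. Under a Hölder error bound of exponent $\gamma$, they bound the distance to the solution set by $O(a_n^{\gamma/(2-\gamma)})$. For (1.2) with $a_n\sim a/n$, the bound $x_n=O(1/n)$ is elementary, but it says nothing about the behaviour of $nx_n$.

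In this work, we answer the question under conditions (A1)–(A3) below. On a set of starting points of positive measure, the numbers $1/x_n^j$ modulo $2\pi$ act like independent uniform angles. Consequently $nx_n$ follows a random difference equation of the type studied by Kesten [9]. The test fires when two consecutive iterates happen to be close, after about $\varepsilon^{-d/(d+1)}$ steps, although steps longer than $\varepsilon$ continue for about $\varepsilon^{-1}$ steps. We find the limit law of $\tau_\varepsilon$, including its constant.

The closest work in method is that of Blumenthal [10]. He proved a strong law and a central limit theorem for compositions of standard maps whose coefficients grow like a high power of $n$. In his setting, almost every orbit meets the region of weak expansion only finitely often. Our maps are not invertible, and their expansion is only of order $1/a_n$. Thus Halpern's condition $\sum a_n=\infty$ says precisely that the measures of the regions of weak expansion are not summable. We show that orbits recover from visits to these regions, because the resolvent step couples the coordinates. Lemma 2.2 is a version of the growth lemmas of hyperbolic dynamics [11], and the last step of the proof uses the idea of Poisson approximation by conditional probabilities [12].

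# 2 Preliminaries

From now on $H_1=\mathbb R^d$ with $d\ge2$, $H_2$ is finite dimensional, $B_1,B_2$ are monotone matrices, and the $T_i$ are given by (1.2). The weights in (1.1) are nonnegative with sum $1$, and $a_n,c_n,\beta_n,\rho_n>0$ with $\rho_n\|A\|^2<1$. Then $S_n$ is an invertible matrix, and $\|S_n\|\le1$ by [4, Lemmas 2.7 and 2.8]. Put $b_n=\sum_it_ib_{n,i}$. We use the following conditions.

**(A1)** $na_n\to a>0$, $b_n\to b>0$ and $c_nS_n\to L$.

**(A2)** Every row of $L$ has a nonzero entry off the diagonal, and the $2^d$ matrices $L+b\operatorname{diag}(\pm1,\dots,\pm1)$ are invertible.

**(A3)** With $M(\theta)=L+b\operatorname{diag}(\sin\theta^j)$, there is a product $K$ of compact intervals, none containing $0$, such that $au+M(\theta)K\subset\operatorname{int}K$ for all $\theta$.

Since $t_i<1$, (A1) gives $b+\|L\|<1$. Let $\Theta_n$, $n\in\mathbb Z$, be independent and uniform on $(\mathbb R/2\pi\mathbb Z)^d$, and set
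$$Z_n=a\sum_{k\ge0}M(\Theta_{n-1})\cdots M(\Theta_{n-k})u,\qquad\text{so that}\qquad Z_{n+1}=au+M(\Theta_n)Z_n.\tag{2.1}$$
By contraction, the law $\mu$ of $Z_0$ is the only stationary law of this chain on $K$. It is absolutely continuous, since the transition probabilities are. The density of $au+M(\Theta_0)z$ at the point $z$ is
$$\psi(z)=\prod_{j=1}^d\frac1{\pi\sqrt{(bz^j)^2-((z-au-Lz)^j)^2}},$$
read as $0$ unless all radicands are positive. With $\omega_d$ the volume of the unit ball, define
$$\kappa=\frac{\omega_d}{d+1}\int\psi\,d\mu.$$

Put $z_n=nx_n$ and $n/z=(n/z^j)_j$. Then (1.1) becomes
$$z_{n+1}=f_n(z_n),\qquad f_n(z)=u_n+M_n(n/z)z,\qquad M_n(\theta)=L_n+\tilde b_n\operatorname{diag}(\sin\theta^j),$$
where $u_n=(n+1)a_nu\to au$, $L_n=(1+1/n)c_nS_n\to L$ and $\tilde b_n=(1+1/n)b_n\to b$. All time indices below are taken large, so that $f_n(K)\subset K$ and $\|M_n(\theta)\|\le q_0<1$.

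Fix $0<\delta\le1/(100d)$ and an integer $W\ge20/\delta$. The letters $c,C$ denote positive constants that may depend on $\delta$, $W$ and the data. They depend on $\{u_n\}$ only through a null sequence bounding $\|u_n-au\|$. Lebesgue measure is written $|\cdot|$.

With $g_n(t)=\tilde b_nt\sin(n/t)$ we have $f_n'(z)=L_n+\operatorname{diag}(g_n'(z^j))$, where
$$g_n'(t)=\tilde b_n\Big(\sin\frac nt-\frac nt\cos\frac nt\Big),\qquad g_n''(t)=-\tilde b_n\frac{n^2}{t^3}\sin\frac nt.$$
For $z\in K$, let $\sigma_n(z)$ be the least singular value of $f_n'(z)$, and let $\eta_n(z)=\min_j|\cos(n/z^j)|$. Then
$$cn\eta_n-C\le\sigma_n\le C(n\eta_n+1),\qquad\|f_n'(z)-f_n'(y)\|\le C_0n^2\|z-y\|.\tag{2.2}$$

A *period interval* is an interval that $t\mapsto n/t$ maps onto some $[2\pi k,2\pi(k+1)]$. Those meeting a side of $K$ have length of order $1/n$. Counting them gives the following fact.

**(P)** If $z$ is uniform on a cube in $K$ of side $\ell$, the angles $n/z^j$ are independent. Their densities with respect to the uniform law are at most $C/\min(1,n\ell)$, and they equal $1+O(\ell+1/(n\ell))$.

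Finally, put
$$U_n(r)=\{z\in K:\|f_n(z)-z\|\le r\},\qquad Y_n(t)=\{\eta_n\le t\}\cup U_n(t^2).$$

**Lemma 2.1.** *The following estimates hold.*

*(i) $|\{\sigma_n\le s\}|\le Cs/n$ for $s\ge1/n$.*

*(ii) $|U_n(r)\cap\{\eta_n\le t\}|\le Ctr^d$ for $r\ge1/n$ and $0<t\le1$.*

*(iii) If $z$ is uniform on a cube in $K$ of side $\ell$, then $\mathbb P(z\in Y_n(t))\le Ct/\min(1,n\ell)$ for $n^{-1/2}\le t\le1$.*

*(iv) $|\{\eta_n\le s\}\cap f_n^{-1}(Y_{n+1}(t))|\le Cst^{1/2}$ for $0<s\le1$ and $n^{-1/2}\le t\le1$.*

*Proof.* (i) For $s\ge1/2$ use (2.2). Let $s<1/2$. The set where $|g_n'(z^j)|\le\|L_n\|+1$ for two indices $j$ has measure $O(n^{-2})$. Outside it, deleting a suitable row $j$ and column $j$ of $f_n'(z)$ leaves a matrix whose inverse has norm at most $1$. The Schur complement is $g_n'(z^j)-w$, where $w$ is bounded and independent of $z^j$. Hence
$$\|f_n'(z)^{-1}\|\le1+C/|g_n'(z^j)-w|,$$
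and $\sigma_n(z)\le s$ forces $|g_n'(z^j)-w|\le Cs$. Where $g_n'$ is bounded, the cosine is $O(1/n)$, so $|g_n''|\ge cn^2$. Since $g_n'$ has $O(n)$ intervals of monotonicity, $z^j$ is confined to a set of length $O(s/n)$.

(ii) Cover $K$ by products $P$ of period intervals, and choose $z_P\in P$. If $z\in P\cap U_n(r)$ and $\theta=n/z$, then
$$\|u_n-(I-M_n(\theta))z_P\|\le Cr.$$
For fixed $\theta$, this places $P$ in a ball of radius $Cr$, because $\|M_n(\theta)\|\le q_0$. So the boxes satisfying the inequality have total volume $O(r^d)$. Change variables from $z$ to $\theta$ in each box, and integrate over the set $\{\min_j|\cos\theta^j|\le t\}$, which has measure $O(t)$.

(iii) Let $y^k$ range over a period interval, and let the other coordinates of $y$ be prescribed up to $O(1/n)$. The $k$th coordinate of the condition $y\in U_n(t^2)$ confines $\sin(n/y^k)$ to an interval of length $O(t^2)$. It therefore confines $y^k$ to a set of length $O(t/n)$. So does the condition $|\cos(n/y^k)|\le t$. Now sum over period intervals and use Fubini's theorem.

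(iv) Fix $j$. The condition $|\cos(n/z^j)|\le s$ restricts $z^j$ to a set of length $O(s)$. The set $Y_{n+1}(t)$ is the union of $U_{n+1}(t^2)$ and the sets $V_i=\{|\cos((n+1)/y^i)|\le t\}$. For each of these sets, it suffices to find $k\ne j$ such that every line parallel to the $k$th axis meets its preimage in length $O(t^{1/2})$.

For $V_j$, choose $k\ne j$ with $L_{jk}\ne0$, as (A2) allows. Along the line, $f_n(z)^j$ is affine with slope bounded away from zero. The length is thus $O(t)$.

For $V_i$ with $i\ne j$, take $k=i$. For $U_{n+1}(t^2)$, take any $k\ne j$. While $z^k$ crosses a period interval, the coordinates of $y=f_n(z)$ other than $y^k$ move by $O(1/n)$. By the proof of (iii), $y^k$ must lie in a set of length $O(t)$. The part of the period interval where $|\cos(n/z^k)|<t^{1/2}$ has length $O(t^{1/2}/n)$. The rest consists of at most three intervals, on which $|\partial y^k/\partial z^k|\ge cnt^{1/2}$. These also contribute $O(t^{1/2}/n)$. Summing over the $O(n)$ period intervals completes the proof. □

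The next lemma reveals information about a random orbit in such a way that its current position is always exactly uniform on a cube. The orbit itself is not altered.

**Lemma 2.2.** *Let $z_m$ be uniform on a cube $Q_m\subset K$ of side at most $m^{-2/3}$. On an enlarged probability space there are $\sigma$-fields $\mathcal F_m\subset\mathcal F_m'\subset\mathcal F_{m+1}\subset\cdots$, $\mathcal F_n$-measurable cubes $Q_n\subset K$ of side $v_n/n^2\le n^{-2/3}$, and $\mathcal F_n'$-measurable numbers $s_n>0$, such that:*

*(i) given $\mathcal F_n$, the point $z_n$ is uniform on $Q_n$;*

*(ii) $s_n\le\sigma_n(z_n)\le2s_n$;*

*(iii) for $0<t\le(n+1)^{4/3}$,*
$$\mathbb P(v_{n+1}<t\mid\mathcal F_n')\le\frac{Ct}{s_n\min(v_n,s_n)}.$$

*Proof.* Take $\mathcal F_m$ trivial and suppose $\mathcal F_n,Q_n$ are constructed. Consider the maximal dyadic subcubes $Q$ of $Q_n$ such that
$$C_0n^2\operatorname{diam}Q\le\tfrac12\min_Q\sigma_n.$$
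They cover $Q_n$ up to a null set, since $\det f_n'$ is a nonzero analytic function. Let $\mathcal F_n'$ record in addition the cube $Q$ containing $z_n$. Put $s_n=\min_Q\sigma_n$, and let $\ell$ be the side of $Q$. Then (2.2) gives (ii). Either $Q=Q_n$ or the parent of $Q$ violates the displayed inequality, so
$$n^2\ell\ge c\min(v_n,s_n).\tag{2.3}$$

On $Q$ we have $\|f_n(z)-f_n(y)\|\ge\frac12s_n\|z-y\|$, and $\log|\det f_n'|$ is $C/\ell$-Lipschitz. Let $p$ be the density of $z_{n+1}$ given $\mathcal F_n'$. For $k\ge0$ put $h_k=2^{-k}(n+1)^{-2/3}$. On each cube of the grid $h_k\mathbb Z^d$, let $p_k$ be the infimum of $p$ over that cube, and put $p_{-1}=0$.

If $z\in Q$ is farther than $Ch_k/s_n$ from $\partial Q$, the grid cube containing $f_n(z)$ lies in $f_n(\operatorname{int}Q)$. On this cube, $\log p$ varies by at most $Ch_k/(s_n\ell)$. Therefore
$$\int(p-p_k)\le\frac{Ch_k}{s_n\ell},\tag{2.4}$$
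and $p_k\uparrow p$ almost everywhere.

Given $z_{n+1}=y$, choose an index $k$ with probability $(p_k(y)-p_{k-1}(y))/p(y)$. Let $Q_{n+1}$ be the grid cube of side $h_k$ containing $y$, and let $\mathcal F_{n+1}$ record it in addition. Since $p_k-p_{k-1}$ is constant on this cube, (i) holds. The conditional probability that the side is less than $h_k$ is the integral in (2.4). Together with (2.3), this gives (iii). □

We call a time $n$ *deep* if $s_n<n^\delta$, and *wide* if $v_n\ge n^{5/4}$. By (P) and (2.2),
$$\mathbb P(s_n\le s\mid\mathcal F_n)\le\frac{Cs}{\min(v_n,n)}\qquad(s\ge1).\tag{2.5}$$
Put $X_n=v_n^{-1/2}$. Integrating Lemma 2.2(iii) gives
$$\mathbb E[X_{n+1}\mid\mathcal F_n']\le n^{-2/3}+Cs_n^{-1/2}X_n+Cs_n^{-1}.$$
Since $s_n\le Cn$, a dyadic summation of (2.5) yields
$$\mathbb E[s_n^{-1};\,s_n\ge n^\delta\mid\mathcal F_n]\le\min\Big(n^{-\delta},\frac{C\log n}{v_n}\Big)+\frac{C\log n}n.$$
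We bound the minimum by the geometric mean and obtain
$$\mathbb E[X_{n+1};\,n\text{ not deep}\mid\mathcal F_n]\le n^{-\delta/3}X_n+2n^{-2/3}.\tag{2.6}$$
If $n$ is not wide, then $X_n>n^{-5/8}$, and the right side of (2.6) is at most $n^{-\delta/4}X_n$. We also have the crude bound
$$\mathbb E[X_{n+1};\,s_n\ge1/n\mid\mathcal F_n]\le Cn(X_n+1).\tag{2.7}$$

**Lemma 2.3.** *Let $z_m$ be uniform on a cube in $K$ of side at least $1/m$, and let $W\le n-m\le2W$. Let $\mathcal E$ be the event that $\sigma_k(z_k)\ge k^\delta$ for all $m\le k<n$. Then, for every Borel set $Y$,*
$$\mathbb P(\mathcal E,\ z_n\in Y)\le C|Y|.$$
*If we also require $\sigma_k(z_k)\le2k^{1-\delta}$ for some $m\le k<n$, then $C$ may be replaced by a quantity tending to $0$ as $m\to\infty$.*

*Proof.* Let $m\le k<n$. The components of $\{\eta_k>0\}$ that meet $K$ are boxes $P$ of volume at least $ck^{-d}$ and diameter less than $C_1/m$. By (2.2), $\sigma_k\ge k^\delta$ implies $\eta_k\ge ck^{\delta-1}$. On the sub-box of $P$ where the latter holds, the diagonal part of $f_k'$ dominates $L_k$. Hence $f_k$ is injective there, and
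$$|\det f_k'(z)|\ge ck^d\prod_j|\cos(k/z^j)|.$$

For $\varsigma\in\{\pm1\}^d$ put $M_{k,\varsigma}=L_k+\tilde b_k\operatorname{diag}\varsigma$. If $y=f_k(z)$ and $\varsigma$ lists the signs of $\sin(k/z^j)$, then $w=y-u_k-M_{k,\varsigma}z$ satisfies $|w^j|\le C\cos^2(k/z^j)$. Thus, on the sub-box,
$$|\cos(k/z^j)|\ge c\max(|w^j|^{1/2},k^{\delta-1})\ge c(|w^j|+1/k)^{1-\delta}.$$
The last expression changes by a bounded factor when $y$ and $z$ move by $O(1/m)$.

For $p\ge0$, let $p^*(z)$ be the supremum of $p$ over the open ball of radius $C_1/m$ about $z$. Let $\tilde p$ be the density obtained by restricting $p$ to $\{\sigma_k\ge k^\delta\}$ and pushing it forward by $f_k$. A point has at most one relevant preimage in each $P$. Replacing the contribution of that preimage by an integral over $P$, we get
$$\tilde p^*(y)\le C\sum_\varsigma\int p^*(z)\,\Psi(y-u_k-M_{k,\varsigma}z)\,dz,\qquad\Psi(w)=\mathbf 1_{\{\|w\|\le C\}}\prod_j|w^j|^{\delta-1}.$$

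Define $q$ by $1/q=1-1/(n-m)$, so that $\Psi\in L^q$. By (A2) the matrices $M_{k,\varsigma}$ have uniformly bounded inverses. Young's inequality gives
$$\|\tilde p^*\|_{r'}\le C\|\Psi\|_q\|p^*\|_r\qquad\text{when}\qquad\frac1{r'}=\frac1r-\frac1{n-m}.$$
The initial density has $\|p^*\|_1\le C$. After $n-m$ steps we reach a bound in $L^\infty$.

At a step with $\sigma_k\le2k^{1-\delta}$ we have $\eta_k\le Ck^{-\delta}$. There $\Psi$ may be restricted to $\{\min_j|w^j|\le Cm^{-2\delta}\}$, and the $L^q$ norm of this restriction tends to $0$. □

**Lemma 2.4.** *Write $Y_k=Y_k(k^{-12\delta})$. Let $R_n$ be the set of $z\in K$ with $\sigma_n(z)\le2n^\delta$ whose orbit, started at $z_n=z$, satisfies $z_k\in Y_k$ for some $n<k\le n+2W$. Then $|R_n|\le Cn^{-1-\delta}$.*

*Proof.* By Lemma 2.1(i), (iv) and (2.2), the sets
$$\{\sigma_n\le n^{-\delta}\}\qquad\text{and}\qquad\{\sigma_n\le2n^\delta\}\cap f_n^{-1}(Y_{n+1}(n^{-4\delta}))$$
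have measure $O(n^{-1-\delta})$. Let $R_n'$ be the remainder of $R_n$. Cover $K$, with bounded overlap, by cubes in $K$ of side $n^{-2/3}$. Let $z_n$ be uniform on one of them, and apply Lemma 2.2.

If $z_n\in R_n'$, then
$$\tfrac12n^{-\delta}\le s_n\le2n^\delta,\qquad z_{n+1}\notin Y_{n+1},\qquad s_{n+1}\ge cn^{1-4\delta}.$$
The first of these events belongs to $\mathcal F_n'$ and has probability $O(n^{\delta-1})$ by (2.5). In addition, one of the following must occur:

- $v_{n+1}<n^{-4\delta}$;
- $v_{n+1}\ge n^{-4\delta}$, $s_{n+1}\ge cn^{1-4\delta}$ and $v_{n+2}<n^{1-10\delta}$;
- $v_k\ge n^{1-10\delta}$ and $z_k\in Y_k$, for some $n+2\le k\le n+2W$;
- $v_k\ge n^{1-10\delta}$, $s_k\ge cn^{1-12\delta}$ and $v_{k+1}<n^{1-10\delta}$, for some such $k$.

Here we used that $z_k\notin Y_k$ implies $s_k\ge cn^{1-12\delta}$. Given $\mathcal F_n'$, with $s_n\ge\frac12n^{-\delta}$, each listed event has probability $O(n^{-2\delta})$. This follows from Lemma 2.1(iii) for the third event and from Lemma 2.2(iii) for the others. Hence $\mathbb P(z_n\in R_n')\le Cn^{-1-\delta}$, and we sum over the cubes. □

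# 3 Main Results

We consider the following two limit laws.

**(a)** For every $q\ge0$ and every continuous $\phi:(\mathbb R^d)^{q+1}\to\mathbb R$,
$$\lim_{n\to\infty}\frac1n\sum_{k\le n}\phi\big(kx_k,\dots,(k+q)x_{k+q}\big)=\mathbb E\,\phi(Z_0,\dots,Z_q).$$

**(b)** For every $t>0$,
$$\lim_{\varepsilon\to0}\mathbb P\big(\tau_\varepsilon>t\,\varepsilon^{-d/(d+1)}\big)=\exp(-\kappa t^{d+1}).$$

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.1) in the setting of Section 2, and assume (A1)–(A3). Then $0<\kappa<\infty$, and there is a set $E\subset\mathbb R^d$ of positive measure such that:*

*(i) law (a) holds for every $x_1\in E$;*

*(ii) law (b) holds whenever $x_1$ is drawn from a probability density on $E$.*

*If the recursion is started at a large index $m$, the same conclusions hold for $mx_m$ in a set $E_m\subset K$ with $|K\setminus E_m|\le Cm^{-\delta/2}$.*

**Theorem 3.2.** *In the same setting, assume (A1)–(A3), and let $\lambda>0$ and $1<\nu<3$. Add to the right side of (1.1) the error $\lambda n^{-\nu}\xi_n$, where the $\xi_n$ are independent and uniform on $[-1,1]^d$. Then, for every $x_1\in\mathbb R^d$, law (a) holds almost surely and law (b) holds.*

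Both theorems follow from the next statement, in which the orbit and the stopping test start at index $m$.

**Proposition 3.3.** *In the setting of Lemma 2.2, let $m$ be large and $v_m\ge m^{2\delta}$. There is an event $\Sigma$ with $\mathbb P(\Sigma)\ge1-Cm^{-\delta/2}$ on which (a) holds almost surely. For every integrable random variable $h$ vanishing outside $\Sigma$ and every $t>0$,*
$$\lim_{\varepsilon\to0}\mathbb E\big[h;\ \tau_\varepsilon>t\varepsilon^{-d/(d+1)}\big]=e^{-\kappa t^{d+1}}\,\mathbb Eh.\tag{3.1}$$
*Moreover, $0<\kappa<\infty$.*

*Proof.* Call a deep time $n$ a *failure* if $n<m+2W$, or $s_n<1/n$, or there is another deep time in $[n-2W,n)$. Let $\zeta$ be the first failure, and put $\Sigma=\{\zeta=\infty\}$. Note that $\{\zeta\ge n\}\in\mathcal F_n$.

**Step 1. Estimates before a failure.** Put $\bar X_n=\mathbb E[X_n;\zeta\ge n]$. By (2.6),
$$\bar X_n\le Cm^{-\delta}\qquad(m\le n\le m+2W).\tag{3.2}$$
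On $\{\zeta\ge n+W\}$, the interval $[n,n+W)$ contains at most one deep time $k$, and $s_k\ge1/k$ there. Summing (2.6) and (2.7) over the $W+1$ possibilities gives
$$\bar X_{n+W}\le Cn^{1-(W-1)\delta/3}\bar X_n+Cn\le\tfrac12\bar X_n+Cn.$$
Hence $\bar X_n\le Cn$ for all $n\ge m$.

For $n\ge m+2W$, let $D_n$ be the event that $\zeta\ge n$ and no time in $[n-2W,n)$ is deep. Let $G_n\subset D_n$ be the event that, in addition, some time in $[n-2W,n-W]$ is wide. Iterating (2.6) from time $n-2W$ gives $\mathbb E[X_n;D_n]\le Cn^{-2/3}$. By Markov's inequality,
$$\mathbb P(D_n,\ n\text{ not wide})\le Cn^{-1/24}.\tag{3.3}$$
On $D_n\setminus G_n$, we may use the factor $k^{-\delta/4}$ at each of the $W$ times $k\in[n-2W,n-W)$. Also $X_{n-W}>n^{-5/8}$. Therefore
$$\mathbb P(D_n\setminus G_n)\le Cn^{5/8}\,n^{1-W\delta/4}\le Cn^{-2}.\tag{3.4}$$
Conditioning at each possible wide time and applying Lemma 2.3, we obtain
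$$\mathbb P(G_n,\ z_n\in Y)\le C|Y|\qquad\text{for all Borel sets }Y.\tag{3.5}$$

**Step 2. The probability of a failure.** For $n<m+2W$, (2.5), (3.2) and the inequality $\min(1,x)\le\sqrt x$ give
$$\mathbb P(\zeta=n)\le Cn^{\delta/2}(\bar X_n+n^{-1/2})\le Cm^{-\delta/2}.$$
Suppose $m+2W\le\zeta<\infty$. If there is a deep time $n\in[\zeta-2W,\zeta)$, then $n$ is not a failure, so $D_n$ holds. Moreover $z_n\in R_n$, because $z_\zeta\in Y_\zeta$ by (2.2). If there is no such time, then $D_\zeta$ holds and $\sigma_\zeta(z_\zeta)\le2/\zeta$. By (3.4), (3.5) and Lemmas 2.1(i) and 2.4,
$$\mathbb P\big(D_n\cap\{z_n\in R_n\text{ or }\sigma_n(z_n)\le2/n\}\big)\le Cn^{-1-\delta}.\tag{3.6}$$
Summing over $n$ proves $\mathbb P(\Sigma)\ge1-Cm^{-\delta/2}$.

**Step 3. Proof of (a).** On $\Sigma$, the event $D_k$ holds at every deep time $k$. By (3.4), (3.5) and Lemma 2.1(i),
$$\mathbb P(\Sigma,\ k\text{ deep})\le Ck^{\delta-1}.$$
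Together with (3.3), this gives $\mathbb P(\Sigma,\ n\text{ not wide})\le Cn^{-1/24}$. Hence $\sum_nn^{-1}\mathbf 1_{\{n\text{ not wide}\}}<\infty$ almost surely on $\Sigma$. By Kronecker's lemma, the wide times have density one there.

Let $\hat z_n$ be the centre of $Q_n$, so that $\hat z_n-z_n=O(n^{-2/3})$. For $q\ge1$ and continuous $\phi$ on $K^{q+1}$, put
$$\Pi\phi(y_1,\dots,y_q)=\mathbb E\,\phi(y_1,\dots,y_q,au+M(\Theta_0)y_q).$$
At a wide time, (P) shows that $n/z_n$ has conditional density $1+o(1)$. Thus, uniformly at wide times,
$$\mathbb E[\phi(\hat z_{n-q+1},\dots,\hat z_{n+1})\mid\mathcal F_n]=\Pi\phi(\hat z_{n-q+1},\dots,\hat z_n)+o(1).$$
Apply the strong law for bounded martingale differences to a countable dense set of functions $\phi$, for each $q$. Almost surely on $\Sigma$, every weak limit of the empirical measures of the shifts of $\{\hat z_n\}$ in $K^{\mathbb N}$ is then a stationary Markov chain with the transition law (2.1). This chain is unique, so (a) follows.

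**Step 4. Proof of (3.1).** It suffices to treat bounded $h$. Fix $t>0$ and $0<\gamma<1/4$, and put $n_\varepsilon=t\varepsilon^{-d/(d+1)}$. Constants may now depend on $t$, and the $o(\cdot)$ terms also on $\gamma$. The test is satisfied at index $n$ exactly on the event
$$\Gamma_n=\{\|z_{n+1}-(1+1/n)z_n\|<(n+1)\varepsilon\}.$$
For $n\le n_\varepsilon$, this event implies $z_n\in U_n(r_n)$, where
$$r_n=C(n\varepsilon+n^{-2/3})\le Cn^{-1/d},\qquad\sum_{n\le n_\varepsilon}r_n^d\le C.$$
For fixed $n$ we have $\mathbb P(\Gamma_n)\to0$, since $z_n$ has a density and $f_n(z)\ne(1+1/n)z$ almost everywhere. We may therefore ignore finitely many indices. We may also ignore subevents of $\Gamma_n$ whose probabilities are $O(n^{-1-\delta})$ uniformly in $\varepsilon$.

Define
$$O_\gamma=\{z\in K:|(z-au-Lz)^j|<(1-\gamma)b|z^j|\text{ for all }j\},$$
$$V_n=u_n+M_n(n/z_n)\hat z_n-\hat z_n.$$
Both $z_{n+1}-(1+1/n)z_n$ and $\hat z_{n+1}-\hat z_n$ equal $V_n+O(n^{-2/3})$. If $\hat z_n\in O_\gamma$ and the angles $n/z_n$ are replaced by uniform ones, then $V_n$ has density $\psi(\hat z_n)+o(1)$ on the ball of radius $Cr_n$ about $0$. The function $\psi$ is bounded on $O_\gamma$.

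We divide the occurrences of $\Gamma_n$ on $\Sigma$, with $n\le n_\varepsilon$, into five cases.

**Case I.** *$G_n$ fails.* For large $n$ we have $U_n(r_n)\subset Y_n$. So either $D_n\setminus G_n$ occurs, or $D_k\cap\{z_k\in R_k\}$ occurs for some $k\in[n-2W,n)$. By (3.4) and (3.6), this case can be ignored.

**Case II.** *$G_n$ holds and $n<\gamma n_\varepsilon$.* By (3.5) and Lemma 2.1(ii), the total probability is at most $C\gamma^{d+1}+o(1)$.

In the remaining cases $\gamma n_\varepsilon\le n\le n_\varepsilon$. Then $n\varepsilon$ has order $n^{-1/d}$, and $n^{-2/3}=o(n\varepsilon)$.

**Case III.** *$G_n$ holds and $\hat z_n\notin O_\gamma$.* For small $\varepsilon$, the event $\Gamma_n$ forces $|\sin(n/z_n^j)|\ge1-2\gamma$ for some $j$. Hence $\eta_n(z_n)\le2\sqrt\gamma$. By (3.5) and Lemma 2.1(ii), the total probability is at most $C\sqrt\gamma$.

**Case IV.** *$G_n$ holds, $\hat z_n\in O_\gamma$, and $n$ is not wide.* If $v_n\ge n^{1-3\delta}$, then (P) bounds $\mathbb P(\Gamma_n\mid\mathcal F_n)$ by $C_\gamma n^{3d\delta}r_n^d$. Since $3d\delta<1/24$, (3.3) shows that this part has probability $o(r_n^d)$.

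Now let $v_n<n^{1-3\delta}$, and let $i\in[n-2W,n-W]$ be wide. The part on which $s_k\le k^{1-\delta}$ for some $k\in[i,n)$ has probability $o(r_n^d)$, by the second assertion of Lemma 2.3. Otherwise, $s_k>k^{1-\delta}$ throughout $[i,n)$. Let $k$ be the last wide time before $n$. Then either

- $v_{k+1}<n^{1-3\delta}$, or
- $k\le n-2$, $v_{k+1}\ge n^{1-3\delta}$, and neither $k+1$ nor $k+2$ is wide.

Sum over the possible values of $k$ and use Lemma 2.2(iii). The two alternatives have probabilities $O(n^{-1-\delta})$ and $O(n^{-3/4+2\delta}n^{-3/4+4\delta})$. The total for Case IV is therefore $o(1)$.

**Case V.** *$n$ is wide and $\hat z_n\in O_\gamma$.* Let $I_n$ be the indicator of this $\mathcal F_n$-measurable condition, and put
$$\Gamma_n'=\{I_n=1,\ \|\hat z_{n+1}-\hat z_n\|<n\varepsilon\}\in\mathcal F_{n+1}.$$
On $\{I_n=1\}$, both $\Gamma_n$ and $\Gamma_n'$ lie between the events $\{\|V_n\|<n\varepsilon\mp Cn^{-2/3}\}$. By (P), they differ there with probability $o((n\varepsilon)^d)$, and
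$$\pi_n:=\mathbb P(\Gamma_n'\mid\mathcal F_n)=\omega_d(n\varepsilon)^d\big(\psi(\hat z_n)+o(1)\big)I_n.$$
The bounded function $\psi\mathbf 1_{O_\gamma}$ is continuous outside a $\mu$-null set. Step 3 and partial summation show that, almost surely on $\Sigma$,
$$\sum_{\gamma n_\varepsilon\le n\le n_\varepsilon}\pi_n\to\kappa_\gamma t^{d+1},\qquad\kappa_\gamma=\frac{\omega_d(1-\gamma^{d+1})}{d+1}\int_{O_\gamma}\psi\,d\mu.$$
These sums are uniformly bounded, and $\max\pi_n\to0$ uniformly. Hence the variables
$$\Lambda_\varepsilon=\prod_{\gamma n_\varepsilon\le n\le n_\varepsilon}\frac{1-\mathbf 1_{\Gamma_n'}}{1-\pi_n}$$
are uniformly bounded. They satisfy $\mathbb E[\Lambda_\varepsilon\mid\mathcal F_k]=1$ for $k\le\gamma n_\varepsilon$. Approximating $\mathbb E[h\mid\mathcal F_\infty]$ in $L^1$ by $\mathbb E[h\mid\mathcal F_k]$, we get $\mathbb E[h\Lambda_\varepsilon]\to\mathbb Eh$. Consequently,
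$$\mathbb E[h;\text{ no }\Gamma_n'\text{ occurs}]=\mathbb E\Big[h\Lambda_\varepsilon\prod_n(1-\pi_n)\Big]\to e^{-\kappa_\gamma t^{d+1}}\mathbb Eh.$$

Cases I–IV contribute at most $C\sqrt\gamma+o(1)$. Since $\kappa_\gamma\uparrow\kappa$ as $\gamma\downarrow0$, we obtain (3.1), with $\kappa=\infty$ not yet excluded.

Cases I and II with $t=1$ give
$$\limsup_{\varepsilon\to0}\mathbb P\big(\Sigma,\ \tau_\varepsilon<\gamma\varepsilon^{-d/(d+1)}\big)\le C\gamma^{d+1}.$$
This is less than $\mathbb P(\Sigma)$ for small $\gamma$, so $\kappa<\infty$. Finally, the point $a(I-L)^{-1}u$ lies in the support of $\mu$, as one sees by taking many angles near $0$ in (2.1). Since $\psi$ is positive near this point, $\kappa>0$. □

*Proof of Theorem 3.1.* Let $Q\subset K$ be a cube of side $m^{-2/3}$, and apply Proposition 3.3. Put $\chi(z)=\mathbb P(\Sigma\mid z_m=z)$ and $E_Q=\{z\in Q:\chi(z)>0\}$. Then $|Q\setminus E_Q|\le Cm^{-\delta/2}|Q|$. Law (a) depends only on $z_m$, so it holds almost everywhere on $E_Q$. For a probability density $\varphi$ on $E_Q$, take
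$$h=|Q|\,\varphi(z_m)\mathbf 1_\Sigma/\chi(z_m)$$
in (3.1). This gives (b). Covering $K$ by such cubes with bounded overlap, and removing a null set, produces $E_m$.

Fix $m$ with $|E_m|>0$, and put $E=\{x_1:mx_m\in E_m\}$. Let $\Phi_n$ denote the right side of (1.1) as a function of $x_n$. It is analytic on each open orthant. As all coordinates tend to infinity, its derivative tends to $c_nS_n$, which is invertible and has norm less than $1$. Hence $\det\Phi_n'(x)\ne0$ and $\Phi_n(x)\ne x$ almost everywhere. A density for $x_1$ therefore gives a density for $x_m$. The probability that the test fires before index $m$ tends to $0$ with $\varepsilon$. This proves (i) and (ii).

It remains to show that $|E|>0$. Extend $t\sin(1/t)$ continuously at $0$ in each coordinate. This changes $\Phi_n$ only on a null set and gives a continuous map $\bar\Phi_n$. Since $|t\sin(1/t)|\le1$, the map $\bar\Phi_n$ is a bounded perturbation of an invertible linear map. By Brouwer's theorem it is surjective. It is smooth on every relatively open orthant of every coordinate subspace, so it sends null sets to null sets. Preimages of sets of positive measure thus have positive measure. Applying this $m-1$ times gives $|E|>0$. □

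*Proof of Theorem 3.2.* The errors replace $u_n$ by $(n+1)(a_nu+\lambda n^{-\nu}\xi_n)$, which tends to $au$ uniformly in the $\xi_n$. By (A3), for large $n$ the sets $u_n+M_n(\theta)K$ stay a fixed distance $c$ inside $K$. Therefore
$$\operatorname{dist}(z_{n+1},K)\le\max\{0,\ q_0\operatorname{dist}(z_n,K)-c\}.$$
This also holds when a coordinate vanishes, by taking $\theta=0$. So $z_n\in K$ from some deterministic index on.

Choose $\delta$ with $2\delta<3-\nu$. For large $m$, condition on all $\xi_n$ with $n\ne m-1$. Then $z_m$ is uniform on a cube in $K$ whose side has order $m^{1-\nu}$. After subdividing this cube if necessary, Proposition 3.3 applies, with constants independent of the conditioning.

Hence (a) fails with probability at most $Cm^{-\delta/2}$. Also, $x_{n+1}\ne x_n$ almost surely for $n<m$. By (3.1) with $h=\mathbf 1_\Sigma$ and Fatou's lemma, the upper limit of the absolute difference between the two sides of (b) is at most $Cm^{-\delta/2}$. Letting $m\to\infty$ completes the proof. □

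**Remark 3.4.** Take $\phi(y_0,y_1)=\|y_1-y_0\|$ in (a). It follows that every interval $[n,2n]$, with $n$ large, contains a step of length at least $c/n$. So for $x_1\in E$, the last step longer than $\varepsilon$ has index of order $1/\varepsilon$. By (b), the test stops much earlier. Since $nx_n\in K$ for large $n$, the point it returns has error of order $\varepsilon^{d/(d+1)}$ in probability.

# 4 Numerical examples

We first check the hypotheses for the example of [4], and then show why the restrictions in Theorems 3.1 and 3.2 are needed.

**Example 4.1.** The data of [4] are $d=N=2$, $t_1=1/2$, $t_2=2/3$, $u=(-5,5)^\top$,
$$B_1=\begin{bmatrix}2&-2\\-2&2\end{bmatrix},\qquad B_2=\begin{bmatrix}3&2&2\\4&3&1\\4&5&3\end{bmatrix},\qquad A=\begin{bmatrix}2&-2\\-1&1\\3&-3\end{bmatrix},$$
$$a_n=\tfrac1{100n+1},\quad b_{n,i}=\tfrac14-\tfrac1{200n},\quad c_n=\tfrac12+\tfrac1{100n}-a_n,\quad\rho_n=\tfrac1{29},\quad\beta_n=\tfrac{n+1}{2n}.$$
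Here $\|A\|^2=28$, $a=1/100$ and $b=7/24$. Each $S_n$ fixes $(1,1)^\top$. For $w=(2,-1,3)^\top$ we have $J^{B_2}_{1/2}w=\frac1{17}(8,-20,34)^\top$. So the limit of $S_n$ multiplies $(1,-1)^\top$ by
$$s=\frac13\Big(1-\frac{200}{17\cdot29}\Big)=\frac{293}{1479}.$$
Thus $L$ has diagonal entries $(1+s)/4=0.2995\ldots$ and off-diagonal entries $(1-s)/4=0.2004\ldots$. The determinants in (A2) are approximately $0.309$, $-0.036$ (twice) and $-0.040$.

Take $K=\frac1{100}([-12,-2]\times[2,12])$. Each map $z\mapsto au+M(\theta)z$ sends $K$ into $\frac1{100}([-11.7,-2.6]\times[2.6,11.7])$. Hence (A1)–(A3) hold.

For $x_1\in E$, the sequence $nx_n$ does not converge, but
$$\frac1n\sum_{k\le n}kx_k\to a(I-L)^{-1}u=\frac{1479}{26650}\,(-1,1)^\top.$$
For $x_1$ drawn from a density on $E$, we have $\mathbb P(\tau_\varepsilon>t\varepsilon^{-2/3})\to e^{-\kappa t^3}$. By contrast, suppose $T$ is replaced by a nonexpansive mapping fixing $0$. The steps are then uniform contractions whose parameters change by $O(n^{-2})$, so $\|x_{n+1}-x_n\|=O(n^{-2})$ and $\tau_\varepsilon=O(\varepsilon^{-1/2})$.

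These conclusions concern the printed recursion in exact arithmetic. We do not decide whether the point $x_1=(4,-7)^\top$ used in [4] belongs to $E$. Nor do we rely on Table 1 of [4]: the coordinates of $x_2$ listed there sum to about $-2.36$, whereas the printed recursion gives about $-0.93$.

**Example 4.2.** Keep the operators and $\rho_n,\beta_n$ of Example 4.1, and take $u=(1,1)^\top$. Put
$$y_n=\frac1{2\pi(n+4)+\pi/2},\qquad a_n=\frac{y_{n+1}-\frac{19}{24}y_n}{1-y_n},\qquad b_{n,i}=\frac14,\qquad c_n=\frac12-a_n.$$
Then $0<a_n<1/2$ and $a=5/(48\pi)$, while $b$ and $L$ are unchanged. The matrices $M(\theta)$ have positive entries and row sums in $[5/24,19/24]$. So (A3) holds with $K=a[1,5]^2$, and both theorems apply.

Since $\sin(1/y_n)=1$, the points $\bar x_n=y_nu$ form an orbit of (1.1). The function $g(t)=t\sin(1/t)$ satisfies $g'(y_n)=1$ and $|g''(t)|\le|t|^{-3}$. For a small fixed $r>0$, the map $\Phi_n$ is therefore $5/6$-Lipschitz on the ball of radius $rn^{-3}$ about $\bar x_n$.

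Allow arbitrary errors with coordinates bounded by $\lambda n^{-3}$, where $\sqrt2\lambda\le r/12$. For $n\ge36$, the inequality $\|x_n-\bar x_n\|\le rn^{-3}$ implies
$$\|x_{n+1}-\bar x_{n+1}\|\le\tfrac{11}{12}rn^{-3}\le r(n+1)^{-3}.$$
By continuity, the inequality holds at $n=36$ if $\lambda$ is small enough and $x_1$ lies in a small neighbourhood of $\bar x_1$. For all such starting points,
$$nx_n\to\frac u{2\pi},\qquad\|x_{n+1}-x_n\|\sim\frac1{\sqrt2\,\pi n^2}.$$
Both (a) and (b) fail. Taking $\lambda=0$ shows that, under (A1)–(A3), the set $E$ cannot always have full measure. Taking $\lambda>0$ shows that Theorem 3.2 is false for $\nu=3$.
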